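\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Hs}{\mathbb{H}}
\newcommand{\Lap}{\mathcal{L}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\title{Laplace-Based Hyperparameter Learning Is Inconsistent\\ for Logistic Gaussian Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The variance and length scale of a logistic Gaussian process, or of a log-Gaussian Cox
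process, are commonly learned from the Laplace approximation of the marginal likelihood. We
prove that this criterion is globally wrong. For every data set with distinct responses it
tends to $+\infty$ along a path on which the length scale shrinks and the variance grows
logarithmically. We find its leading term in large samples: the log-determinant cancels only
half of the log-likelihood that the mode gains by placing a spike on each observation. For
Mat\'ern priors and every bounded true density, maximising the criterion gives an estimate whose
total variation distance from the truth tends to one. Integrating it against a half-Cauchy,
log-normal or penalised complexity hyperprior gives either the same collapse or an improper
posterior. With $N$ observations on a grid of $M$ cells, the density estimate collapses when
$M/N\to\infty$ and is consistent when $M/N\to0$. The fault lies in the approximation. Under the
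same hyperpriors, the exact posterior for a positive, non-uniform H\"older density contracts at
the adaptive minimax rate.
\end{abstract}

\section{INTRODUCTION}

A Gaussian process estimate of a density is only as good as its variance and length scale.
These are usually learned from the marginal likelihood, which is trusted because it penalises
flexibility automatically. For the logistic Gaussian process (LGP)
\citep{leonard1978,tokdar2010} and the log-Gaussian Cox process \citep{moller1998}, the marginal
likelihood is an intractable integral over the latent field. The standard substitute is its
Laplace approximation. \citet{riihimaki2014} maximise it, with a hyperprior, for density
estimation and regression, and the integrated nested Laplace approximation
\citep[INLA,][]{rue2009} uses it as the likelihood of the hyperparameters.

\citet{paulin2026} instead sample the latent field and follow the gradient of the exact
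marginal likelihood. They point out that the Laplace error varies with the hyperparameters and
cannot be reduced by computing for longer, and they leave open how much this matters. In their
controlled experiment, joint maximisation over the field and the hyperparameters degenerates
while the Laplace criterion does not, which suggests that the log-determinant is an adequate
guard against overfitting. Existing theory does not settle the point. The error expansions of
\citet{shun1995} and \citet{ogden2021} hold at fixed hyperparameters and need many observations
per latent variable. With few, Laplace-type estimates of a variance component in mixed models
are known to be biased \citep{breslow1995,ferkingstad2015}; these are the closest earlier
findings that we know. For Cox processes, \citet{taylor2014} compare INLA with sampling by
simulation.

We show that the guard fails, and that it fails for every true density. However much data
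there is, the hyperparameter space contains short length scales at which the data look sparse.
There the Laplace error is positive and larger than any log-likelihood that an honest fit can
reach. The paper contributes:
\begin{itemize}
\setlength\itemsep{0pt}
\item a proof that the Laplace marginal likelihood is unbounded for every data set with
distinct responses and every non-zero covariate feature map, so that three scalar observations
already make the approximate posterior under half-Cauchy hyperpriors improper
(Section~\ref{sec:unbounded});
\item its leading term in large samples, uniformly over the short length scales
(Section~\ref{sec:formula});
\item a proof that maximising or integrating it gives a fit that is asymptotically singular
to the truth, in the continuum and on fine grids, together with the order of the grid size at
which this begins (Section~\ref{sec:collapse});
\item a comparison under identical priors, in which the exact posterior is minimax and its
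nested Laplace approximation is inconsistent (Section~\ref{sec:exact}).
\end{itemize}

\section{THE MODEL AND ITS LAPLACE APPROXIMATION}
\label{sec:model}

\paragraph{Response space.}
Responses lie in $[0,1]^q$, and densities are taken with respect to a probability measure
$\lambda$. This is either Lebesgue measure, for which we set $\Delta=0$, or the uniform measure
on the centres of $M=\Delta^{-q}$ grid cells, to which the responses are then rounded. We write
$B(u,r)$ for a closed ball. For $u$ in the support of $\lambda$ and $r\le1$ we have
$\lambda(B(u,r))\asymp(r\vee\Delta)^q$.

\paragraph{Prior.}
We use the separable finite-feature model of \citet{paulin2026}. Given a feature map
$\phi(x)\in\R^J$,
\begin{equation}
p_f(u\mid x)=\frac{\exp\{\phi(x)^\top f(u)\}}{\int\exp\{\phi(x)^\top f\}\,d\lambda},
\end{equation}
where the $J$ components of $f$ are independent centred Gaussian processes with covariance
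$\sigma^2c((u-u')/\ell)$. The correlation function $c(t)=c_0(\lvert t\rvert)$ is continuous and
integrable on $\R^q$, and $c_0$ is non-increasing with $c_0(0)=1$. Squared exponential and
Mat\'ern kernels qualify. We scale the Mat\'ern-$\nu$ kernel so that its spectral density is
proportional to $(1+\lvert\omega\rvert^2)^{-s}$, with $s=\nu+q/2$. The hyperparameters are
$\vartheta=(\sigma,\ell)\in\Theta=(0,\infty)\times(0,1]$. Density estimation is the case $J=1$,
$\phi\equiv1$, and on $N$ observations any covariate kernel is obtained with $J=N$.

\paragraph{The Laplace criterion.}
Let $\Hs_\ell$ be the reproducing kernel Hilbert space of $c(\cdot/\ell)$ on $\R^q$, and let
$\psi(u)=c((\cdot-u)/\ell)$. For data $(x_n,u_n)_{n\le N}$ put $\phi_n=\phi(x_n)$ and
$\Psi_n(u)=\phi_n\otimes\psi(u)$, so that $\phi_n^\top f(u)=\langle f,\Psi_n(u)\rangle$ for
$f\in\Hs_\ell^J$. Norms of functions without a subscript refer to this space. The posterior mode
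$\hat f$ maximises the strongly concave function
\[
F(f)=\sum_n\log p_f(u_n\mid x_n)-\frac{\lVert f\rVert^2}{2\sigma^2}.
\]
With $\hat F=F(\hat f)$ and $\hat p_n=p_{\hat f}(\cdot\mid x_n)$, the Laplace approximation of
the log marginal likelihood $\mathcal M(\vartheta)=\log\E\prod_np_f(u_n\mid x_n)$ is
\begin{equation}
\Lap(\vartheta)=\hat F-\tfrac12\log\det(I+\sigma^2H),\qquad H=\sum_n\Cov_{\hat p_n}(\Psi_n).
\label{eq:lap}
\end{equation}
The operator $H$ has finite trace, so the determinant is also defined in the continuum. Up to
an additive constant, \eqref{eq:lap} is the criterion of \citet{riihimaki2014} and the one
discussed by \citet{paulin2026}. The latent posterior is approximated by a Gaussian centred at
$\hat f$. Given a hyperprior $\Pi$, the \emph{nested Laplace posterior} draws $\vartheta$ from
$\tilde\Pi(d\vartheta)\propto e^{\Lap(\vartheta)}\Pi(d\vartheta)$ and then $f$ from this Gaussian.

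\paragraph{Log-Gaussian Cox processes.}
Consider a Poisson process with intensity $e^{\alpha+f}$ with respect to $\lambda$, with a flat
prior on the intercept $\alpha$ and $N\ge1$ observed points. Maximising over $\alpha$ leaves
$F(f)+N\log N-N$. At the joint mode the $\alpha\alpha$ entry of the negative Hessian is $N$, and
its Schur complement is $\sigma^{-2}I+H$. The joint Laplace approximation over $(\alpha,f)$ is
therefore $\Lap$ plus a function of $N$. All our results apply to this model, conditionally on
$N$, and $\tilde\Pi$ is the hyperparameter posterior that \citet{rue2009} define for it.

\paragraph{Sparsity.}
One number governs the results,
\begin{equation}
L=-\log\{N(\ell\vee\Delta)^q\},
\end{equation}
the logarithm of the number of nearly independent field values per observation.

\section{THE LAPLACE CRITERION IS UNBOUNDED}
\label{sec:unbounded}

\paragraph{One observation.}
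Take $N=1$ and $M$ cells with independent $\mathcal N(0,\sigma^2)$ values. By symmetry
$\mathcal M=0$ for every $\sigma$. For $\sigma^2=2(1-M^{-1})\log(M-1)$ the mode gives the observed
cell probability $1/2$. The log-likelihood is then $\log(M/2)$ and the prior penalty is
$\frac14\log(M-1)$. The non-zero eigenvalues of $H$ are $M/(4M-4)$, once, and $1/(2M-2)$, with
multiplicity $M-2$. Hence
\begin{equation}
\Lap=\tfrac14\log M-\tfrac12\log(4+2\log M)+o(1)\longrightarrow\infty .
\label{eq:example}
\end{equation}

\paragraph{Every data set.}
The same happens for any features that are not all zero. Rescale them so that
$\max_n\lVert\phi_n\rVert=1$. Let $N_*\ge1$ be the number of rows that attain the maximum, and
let $\kappa<1$ be the largest norm among the other rows. When the prior variance is the same at
all inputs, $N_*=N$ and we set $\kappa=0$.

\begin{theorem}\label{thm:fixed}
Fix $N$, the features, and $1<A_1\le A_2$ with $A_2\kappa<1$. Let $\ell\to0$ with
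$\Delta\le\ell$ and $\min_{n\ne m}\lvert u_n-u_m\rvert/\ell\to\infty$. Then, uniformly over
$\sigma^2\in[A_1L,A_2L]$,
\[
\Lap(\sigma,\ell)\ge\frac{N_*L}{2}\Bigl(1-\frac{L}{\sigma^2}\Bigr)-o(L).
\]
In particular, in the continuum $\sup_\Theta\Lap=\infty$ for every data set with distinct
responses.
\end{theorem}

The proof is in Appendix~\ref{app:fixed}, and the mechanism is as follows. The mode places a
spike of height $L$ on an observation. This gains $L$ nats at a prior cost of $L^2/(2\sigma^2)$.
Between the spikes the field is almost unconstrained at the mode, and a second-order expansion
of $e^f$ charges for its fluctuations $\sigma^2/2$ times the probability left there. The
first-order condition fixes that probability at $L/\sigma^2$. The charge is thus $L/2$, whatever
the variance. The expansion misses the fact that fluctuations multiply the mean background mass
by $e^{\sigma^2/2}$.

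The proof uses only that the response kernel is uniformly within $o(1)$ of $c((u-u')/\ell)$, and
that $\lambda(B(u,t\ell))\asymp\ell^q$ uniformly in $u$ for each fixed $t>0$. It therefore also
covers the periodised $K$-mode kernel and the quadrature rule of \citet{paulin2026}, without
their spectral floor, when $K\ell\to\infty$.

\begin{corollary}\label{cor:improper}
Let $\Delta=0$ and $\lVert\phi_n\rVert=1$ for all $n$, and give $\sigma$ and $\ell$ independent
half-Cauchy priors. Then $\int e^{\Lap}d\Pi=\infty$ for every data set of $N>2q$ distinct responses.
\end{corollary}

This recalls the unbounded likelihood of a normal mixture \citep{kiefer1956}, but here the
approximation creates the singularity. The function $\int e^{\mathcal M}d\Pi$ is a probability
density in $(u_1,\dots,u_N)$, so the exact posterior is proper for almost every data set.

\paragraph{Learning the covariate length scale.}
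In density regression a fixed response grid gives no protection, even as $N\to\infty$.

\begin{corollary}\label{cor:covariate}
Let the $x_n$ be distinct, and let the features represent exactly a kernel $k((x-x')/\ell_x)$
with $k(0)=1$ that vanishes at infinity. There is $M_0$, depending only on $c$ and $q$, such
that on a grid with $M\ge M_0$ cells, for every $N$ and all responses,
$\sup_{\sigma,\ell,\ell_x}\Lap\ge\frac25N\log M$. Wherever $\Lap\ge\frac13N\log M$, the fit
satisfies $N^{-1}\sum_n\hat p_n(u_n)\ge M^{1/3}$.
\end{corollary}

At the training inputs, the selected fit then stays at average total variation distance at least
$(M^{1/3}-\bar p)/M$ from every conditional density bounded by $\bar p$.

\section{LEARNING THE HYPERPARAMETERS}

We now fix the feature map and let $N\to\infty$, under the following assumption.
\begin{itemize}
\item[(S)] The pairs $(x_n,u_n)$ are independent and identically distributed, with conditional
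density $p_0(u\mid x)\le\bar p$. The features satisfy $\lVert\phi(x)\rVert=1$, and $N\Delta^q\to0$.
\end{itemize}
The last condition means that we work in the continuum or that $M/N\to\infty$. The truth need
not be smooth or belong to the model. We measure error in total variation,
\[
d(f)=\frac1{2N}\sum_n\int\lvert p_f(u\mid x_n)-p_0(u\mid x_n)\rvert\,\lambda(du)\in[0,1],
\qquad D(\vartheta)=d(\hat f).
\]

\subsection{The criterion in large samples}
\label{sec:formula}

\begin{theorem}\label{thm:formula}
Assume \textup{(S)}, and fix $\eps\in(0,1)$ and $A\ge1$. There is $L_0$ such that, with
probability tending to one, all $\vartheta$ with $L\ge L_0$ and $\sigma^2\le AL$ satisfy
\[
\bigl\lvert\Lap(\vartheta)-\tfrac12NL\,\theta\bigr\rvert\le\eps NL,\qquad
D(\vartheta)\ge\theta-\eps,\qquad\text{where }\theta=\Bigl(1-\frac L{\sigma^2}\Bigr)_+ .
\]
\end{theorem}

The leading term does not depend on the kernel, the features or the truth, and $\theta$ is the
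share of the fitted probability that sits in spikes (proof in Appendix~\ref{app:large}). For
large $L$ the exact criterion cannot follow it. Since $\E e^{\mathcal M(\vartheta)}\le\bar p^N$, at
any given $\vartheta$ we have $\mathcal M(\vartheta)\le N\log\bar p+\log N$ with probability at least
$1-1/N$.

\subsection{Maximising or integrating the criterion is inconsistent}
\label{sec:collapse}

Theorem~\ref{thm:formula} describes one region of $\Theta$. To draw a conclusion about the
global optimum we must exclude good fits with a large criterion everywhere else, including at
arbitrarily large variances.

\begin{proposition}\label{prop:honest}
Assume \textup{(S)}, let $c$ be a Mat\'ern kernel and fix $\eps\in(0,1)$. There is $C$ such that,
with probability tending to one, every $\vartheta\in\Theta$ with $D(\vartheta)\le1-\eps$ satisfies
\[
\Lap(\vartheta)\le\tfrac12(1-\eps/2)NL_++CN .
\]
\end{proposition}

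For the integrated version we use a mild condition on the hyperprior.
\begin{itemize}
\item[(H)] Under $\Pi$, $\sigma$ and $\ell$ are independent,
$\Pi(t\le\sigma^2\le2t)\ge e^{-Ct}$ for some $C$ and all $t\ge1$, and
$t^{-1}\log\Pi(t\le\ell^{-q}\le2t)\to0$ as $t\to\infty$.
\end{itemize}
After restriction to $\ell\le1$, it holds for log-normal priors and for the half-Cauchy priors
of \citet{riihimaki2014}. It also holds, for all values of the rate parameters, for the penalised
complexity prior of \citet{fuglstad2019}, under which $\sigma$ and $\ell^{-q/2}$ are exponential.

\begin{theorem}\label{thm:collapse}
Assume \textup{(S)}, let $c$ be a Mat\'ern kernel and fix $\eps\in(0,1)$. Each of the following
holds with probability tending to one.
\begin{enumerate}
\item[(i)] Let $\Theta_N=\{\vartheta\in\Theta:\ell\ge\ell_N\}$, where $\ell_N\ge0$ is such that
$L_N=-\log\{N(\ell_N\vee\Delta)^q\}$ is finite and tends to infinity. Every
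$\vartheta\in\Theta_N$ with $D(\vartheta)\le1-\eps$ satisfies
\[
\Lap(\vartheta)\le\sup_{\Theta_N}\Lap-\eps NL_N/8 .
\]
\item[(ii)] If $\Pi$ satisfies \textup{(H)}, then either $\int e^{\Lap}d\Pi=\infty$ or
\[
\tilde\Pi\{D(\vartheta)\le1-\eps\}\le e^{-N}.
\]
In the second case the nested Laplace posterior gives probability at least $(1-e^{-N})/2$ to
the set $\{f:d(f)>(1-\eps)/2\}$.
\end{enumerate}
\end{theorem}

On a grid, $\Lap\le N\log M$, so the supremum and the integral are finite and we may take
$\ell_N=0$. The estimate at any maximiser or near-maximiser then has $D\to1$, the largest
possible error. The condition $M/N\to\infty$ is of the right order.

\begin{proposition}\label{prop:coarse}
Consider density estimation with a Mat\'ern kernel, from rounded draws of a continuous positive
density. Let $M\to\infty$ with $M/N\to0$. If $\Lap(\hat\vartheta)\ge\sup_\Theta\Lap-o(N)$, then
$D(\hat\vartheta)\to0$ in probability.
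\end{proposition}

A coarse grid is thus a necessary part of the globally optimised estimator. Refining it, which
should only reduce numerical error, eventually destroys the fit.

\subsection{The exact posterior under the same prior}
\label{sec:exact}

One might blame the hyperprior. The adaptation theorem of \citet{vaart2009} asks for a tail of
$\ell^{-q}$ that is exponential or lighter, which (H) rules out. We therefore prove the result
that we need for comparison (Appendix~\ref{app:exact}).

\begin{theorem}\label{thm:exact}
Assume \textup{(S)} and \textup{(H)}, and let $c$ be the Mat\'ern-$\nu$ kernel. Let $p_0=p_{f_0}$ with
$f_0\in C^\beta([0,1]^q;\R^J)$ and $0<\beta\le\nu$. Suppose that the covariate distribution has an
atom $x_0$ for which $\phi(x_0)^\top f_0$ is not constant. Then the exact posterior contracts in
Hellinger distance at the rate $N^{-\beta/(2\beta+q)}$.
\end{theorem}

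In density estimation and for the Cox process, the last condition says only that $p_0$ is not
uniform. The rate is minimax, and the prior does not depend on $\beta$. For the same prior and
the same data, Theorems~\ref{thm:collapse} and~\ref{thm:exact} give an optimal exact posterior
and a nested Laplace posterior that is improper or inconsistent.

\section{DISCUSSION}

Integrating the latent field of an LGP exactly and integrating it by Laplace's method define
different statistical procedures, and on a fine discretisation only the first is consistent.
This gives a theoretical reason for learning the hyperparameters from the exact marginal
likelihood, as \citet{paulin2026} do. A variational lower bound cannot exceed $\mathcal M$, so it
cannot overshoot in this way either.

The results concern the global optimum and the full integral. An optimiser started at
reasonable values may stop at a useful local maximum, and software that explores $\tilde\Pi$
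near one mode may never visit the region that holds its mass. The divergence is also slow. The
leading terms of \eqref{eq:example} turn positive only beyond about two hundred cells for one
observation. The experiment of \citet{paulin2026}, with $K=50$ and $N=2{,}000$, is far from this
regime, so our theorems neither conflict with it nor explain the gap between its two
predictives. We have not treated grids with $M\asymp N$, Markov random field approximations of
the covariance, or the mean density under the Gaussian approximation.
Theorems~\ref{thm:formula}--\ref{thm:exact} assume fixed features of constant norm, and
Theorem~\ref{thm:exact} does not cover covariates without an atom.

\begin{thebibliography}{99}
\setlength\itemsep{0pt}
\bibitem[Altun and Smola(2006)]{altun2006} Y.~Altun and A.~Smola. Unifying divergence minimization and statistical inference via convex duality. In \emph{Conference on Learning Theory}, 2006.
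\bibitem[Barron(1988)]{barron1988} A.~R. Barron. The exponential convergence of posterior probabilities with implications for Bayes estimators of density functions. Technical Report 7, University of Illinois, 1988.
\bibitem[Birman and Solomjak(1967)]{birman1967} M.~S. Birman and M.~Z. Solomjak. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. \emph{Mathematics of the USSR-Sbornik}, 2, 1967.
\bibitem[Breslow and Lin(1995)]{breslow1995} N.~E. Breslow and X.~Lin. Bias correction in generalised linear mixed models with a single component of dispersion. \emph{Biometrika}, 82, 1995.
\bibitem[Fang and Bhadra(2023)]{fang2023} X.~Fang and A.~Bhadra. Posterior concentration for Gaussian process priors under rescaled and hierarchical Mat\'ern and confluent hypergeometric covariance functions. arXiv:2312.07502, 2023.
\bibitem[Ferkingstad and Rue(2015)]{ferkingstad2015} E.~Ferkingstad and H.~Rue. Improving the INLA approach for approximate Bayesian inference for latent Gaussian models. \emph{Electronic Journal of Statistics}, 9, 2015.
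\bibitem[Fuglstad et~al.(2019)]{fuglstad2019} G.-A. Fuglstad, D.~Simpson, F.~Lindgren and H.~Rue. Constructing priors that penalize the complexity of Gaussian random fields. \emph{Journal of the American Statistical Association}, 114, 2019.
\bibitem[Ghosal et~al.(2000)]{ghosal2000} S.~Ghosal, J.~K. Ghosh and A.~W. van der Vaart. Convergence rates of posterior distributions. \emph{Annals of Statistics}, 28, 2000.
\bibitem[Kiefer and Wolfowitz(1956)]{kiefer1956} J.~Kiefer and J.~Wolfowitz. Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters. \emph{Annals of Mathematical Statistics}, 27, 1956.
\bibitem[Leonard(1978)]{leonard1978} T.~Leonard. Density estimation, stochastic processes and prior information. \emph{Journal of the Royal Statistical Society B}, 40, 1978.
\bibitem[M{\o}ller et~al.(1998)]{moller1998} J.~M{\o}ller, A.~R. Syversveen and R.~P. Waagepetersen. Log Gaussian Cox processes. \emph{Scandinavian Journal of Statistics}, 25, 1998.
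\bibitem[Ogden(2021)]{ogden2021} H.~Ogden. On the error in Laplace approximations of high-dimensional integrals. \emph{Stat}, 10, 2021.
\bibitem[Paulin et~al.(2026)]{paulin2026} D.~Paulin, \'A.~Jung and A.~A. Bencz\'ur. Scalable logistic Gaussian process density regression with kinetic Langevin sampling. arXiv:2610.09591, 2026.
\bibitem[Riihim\"aki and Vehtari(2014)]{riihimaki2014} J.~Riihim\"aki and A.~Vehtari. Laplace approximation for logistic Gaussian process density estimation and regression. \emph{Bayesian Analysis}, 9, 2014.
\bibitem[Rue et~al.(2009)]{rue2009} H.~Rue, S.~Martino and N.~Chopin. Approximate Bayesian inference for latent Gaussian models by using integrated nested Laplace approximations. \emph{Journal of the Royal Statistical Society B}, 71, 2009.
\bibitem[Shun and McCullagh(1995)]{shun1995} Z.~Shun and P.~McCullagh. Laplace approximation of high dimensional integrals. \emph{Journal of the Royal Statistical Society B}, 57, 1995.
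\bibitem[Taylor and Diggle(2014)]{taylor2014} B.~M. Taylor and P.~J. Diggle. INLA or MCMC? A tutorial and comparative evaluation for spatial prediction in log-Gaussian Cox processes. \emph{Journal of Statistical Computation and Simulation}, 84, 2014.
\bibitem[Tokdar et~al.(2010)]{tokdar2010} S.~T. Tokdar, Y.~M. Zhu and J.~K. Ghosh. Bayesian density regression with logistic Gaussian process and subspace projection. \emph{Bayesian Analysis}, 5, 2010.
\bibitem[van der Vaart and van Zanten(2008)]{vaart2008} A.~W. van der Vaart and J.~H. van Zanten. Rates of contraction of posterior distributions based on Gaussian process priors. \emph{Annals of Statistics}, 36, 2008.
\bibitem[van der Vaart and van Zanten(2009)]{vaart2009} A.~W. van der Vaart and J.~H. van Zanten. Adaptive Bayesian estimation using a Gaussian random field with inverse Gamma bandwidth. \emph{Annals of Statistics}, 37, 2009.
\bibitem[van der Vaart and van Zanten(2011)]{vaart2011} A.~W. van der Vaart and J.~H. van Zanten. Information rates of nonparametric Gaussian process methods. \emph{Journal of Machine Learning Research}, 12, 2011.
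\end{thebibliography}

\appendix

\section{PROOFS FOR A FIXED DATA SET}
\label{app:fixed}

Write $e_n=\Psi_n(u_n)$, let $\hat P_n$ be the law with density $\hat p_n$, and let
$\Ent(\rho)=\int\rho\log\rho\,d\lambda\ge0$. Gibbs' inequality states that
\begin{equation}
\int\rho\varphi\,d\lambda\le\Ent(\rho)+\log\int e^\varphi d\lambda,
\label{eq:gibbs}
\end{equation}
with equality for $\rho\propto e^\varphi$. The first lemma is the standard duality between
penalised likelihood and maximum entropy \citep{altun2006}. We use it to locate the mode, by
exhibiting a field and a family of densities whose values nearly agree.

\begin{lemma}\label{lem:dual}
For all $f\in\Hs_\ell^J$ and all densities $\rho_1,\dots,\rho_N$,
\begin{gather}
\hat f=\sigma^2\sum_n(e_n-\E_{\hat p_n}\Psi_n),\qquad
\lVert f-\hat f\rVert^2\le2\sigma^2\{\hat F-F(f)\},\label{eq:foc}\\
\hat F=\sum_n\Ent(\hat p_n)+\frac{\lVert\hat f\rVert^2}{2\sigma^2}
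\le\sum_n\Ent(\rho_n)+\frac{\sigma^2}2\Bigl\lVert\sum_n(e_n-\E_{\rho_n}\Psi_n)\Bigr\rVert^2.
\label{eq:dual}
\end{gather}
\end{lemma}
\begin{proof}
The two parts of \eqref{eq:foc} are $\nabla F(\hat f)=0$ and strong concavity. By
\eqref{eq:gibbs},
\[
F(f)\le\sum_n\Ent(\rho_n)+\Bigl\langle f,\sum_n(e_n-\E_{\rho_n}\Psi_n)\Bigr\rangle-\frac{\lVert f\rVert^2}{2\sigma^2}.
\]
Maximising over $f$ gives the inequality in \eqref{eq:dual}. For $f=\hat f$ and $\rho_n=\hat p_n$
the display is an equality, and \eqref{eq:foc} turns it into the identity in \eqref{eq:dual}.
\end{proof}

\begin{lemma}\label{lem:det}
Suppose that $\lVert\Psi_n(u)\rVert^2\le2$ for all $n$ and $u$. If $P$ is an orthogonal
projection of rank at most $k$, then
\[
\log\det(I+\sigma^2H)\le k\log(1+2N\sigma^2/k)+\sigma^2\sum_n\E_{\hat p_n}\lVert(I-P)\Psi_n\rVert^2 .
\]
\end{lemma}
\begin{proof}
By Fischer's inequality the determinant is at most the product of the determinants of the two
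diagonal blocks. On the range of $P$ use concavity of the logarithm and $\tr H\le2N$, noting that
the resulting bound increases with $k$. On the complement use $\log\det(I+T)\le\tr T$.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:fixed}.}
Let $\mathcal I=\{n:\lVert\phi_n\rVert=1\}$ and $\Sigma=\sum_{n\notin\mathcal I}\lVert\phi_n\rVert^2$.
Put $a_n=L$ for $n\in\mathcal I$ and $a_n=\sigma^2$ otherwise, so that $a_n\le\sigma^2$ and
$a_n\lVert\phi_n\rVert\le L$. Our trial field is $f_*=\sum_na_ne_n$. As $\ell\to0$,
\[
\langle e_n,e_m\rangle\to\lVert\phi_n\rVert^2\one_{n=m},\qquad
\Bigl\lVert\int\psi\,d\lambda\Bigr\rVert\to0 .
\]
Fix a small $\delta>0$ with $\kappa(1+2\delta)<1$. Choose $R$ with $c_0(R)\le\delta/N$ and $\eta>0$
with $2-2c_0(\eta)\le\delta^2$, and let $B=\bigcup_nB(u_n,R\ell)$. Constants in $O(\cdot)$ do not
depend on $\delta$. For small $\ell$ the balls are disjoint, and
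\begin{equation}
\lambda(B)\le C_\delta e^{-L},\qquad
\sum_n\lvert\langle\psi(u_n),\psi(u)\rangle\rvert\le\one_B(u)+2\delta .
\label{eq:spikes}
\end{equation}

\emph{The mode.} By \eqref{eq:spikes},
$\lvert\phi_m^\top f_*\rvert\le\lVert\phi_m\rVert L(\one_B+2\delta)$, so every log-normaliser at
$f_*$ is at most $2\delta L+C_\delta$. Hence
\[
F(f_*)\ge F_*-O(\delta L),\qquad F_*=N_*\Bigl(L-\frac{L^2}{2\sigma^2}\Bigr)+\frac{\sigma^2\Sigma}2 .
\]
For the converse, let $\beta_n$ be the density of $\lambda$ conditioned on $B(u_n,\eta\ell)$, and
let $\rho_n=(1-t_n)+t_n\beta_n$ with $t_n=1-a_n/\sigma^2$. By convexity
$\Ent(\rho_n)\le t_nL+C_\delta$. Moreover $\sum_n(e_n-\E_{\rho_n}\Psi_n)$ is within $O(\delta)$ of
$f_*/\sigma^2$. So \eqref{eq:dual} gives $\hat F\le F_*+O(\delta L)$. Neither $\hat f$ nor $f_*$
depends on $\delta$, and therefore, by \eqref{eq:foc},
\begin{equation}
\hat F=F_*+o(L),\qquad\lVert\hat f-f_*\rVert=o(L).
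\label{eq:located}
\end{equation}

\emph{The mass outside the spikes.} By Jensen's inequality the $m$th log-normaliser at $\hat f$
is at least $\langle\hat f,\int\Psi_m\,d\lambda\rangle=o(L)$. For $m\notin\mathcal I$ this gives
$\hat P_m(B)\le\lambda(B)e^{\kappa(1+2\delta)L+o(L)}\to0$. Take the inner product of the first
equation in \eqref{eq:foc} with $\sigma^{-2}\sum_{n\in\mathcal I}e_n$. By \eqref{eq:spikes} and
\eqref{eq:located},
\[
N_*L/\sigma^2+o(1)\ge N_*-\sum_m\{\hat P_m(B)+2\delta\}.
\]
Thus $\sum_{m\in\mathcal I}\hat P_m(B^c)\le N_*L/\sigma^2+O(\delta)$.

\emph{The determinant.} Let $P$ project onto $\R^J\otimes\operatorname{span}\{\psi(z)\}$, where $z$
ranges over an $\eta\ell$-net of the possible responses in $B$. Its rank is bounded as
$\ell\to0$, and $\lVert(I-P)\Psi_m\rVert^2\le\lVert\phi_m\rVert^2\one_{B^c}+\delta$ for small $\ell$.
Lemma~\ref{lem:det} gives
\[
\log\det(I+\sigma^2H)\le\sigma^2\Sigma+N_*L+O(\delta L).
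\]
Subtract half of this from \eqref{eq:located} and let $\delta\to0$. \qed

\paragraph{Proof of Corollary~\ref{cor:improper}.}
Choose $A>1$ with $Nq(1-1/A)/2>1$. By Theorem~\ref{thm:fixed} there is $a>1$ such that
$e^{\Lap}\ge\ell^{-a}$ for small $\ell$ and $\sigma^2\in[AL,2AL]$. This range of $\sigma$ has prior
probability of order $L^{-1/2}$. The prior density of $\ell$ is bounded below near zero, so the
integral diverges. \qed

\paragraph{Proof of Corollary~\ref{cor:covariate}.}
Take as features the rows of the square root of the covariate Gram matrix. As $\ell_x\to0$ they
tend to the standard basis of $\R^N$. On a grid the problem is finite-dimensional and $\Lap$ is
continuous in the features, so $\Lap$ tends to a sum of $N$ one-observation criteria. Take
$\ell=\Delta$ and $\sigma^2=10\log M$. Theorem~\ref{thm:fixed}, in which the response may vary
with $\ell$, bounds each term below by $(0.45-o(1))\log M$, uniformly in the response. The last
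claim follows from $\sum_n\log\hat p_n(u_n)\ge\Lap$ and Jensen's inequality. \qed

\section{PROOFS FOR LARGE SAMPLES}
\label{app:large}

Since $L$ may now be a large constant, a positive fraction of the responses can lie within one
length scale of another. The next lemma discards them. If $b$ is bounded, integrable and
radially non-increasing, integrating the volume bound over its level sets gives
\begin{equation}
\sup_u\int b((u-t)/\ell)\,\lambda(dt)\le C_b(\ell\vee\Delta)^q=C_be^{-L}/N .
\label{eq:volume}
\end{equation}

\begin{lemma}\label{lem:isolated}
Assume \textup{(S)}, fix $\delta\in(0,1/10)$, and let $L_0$ be large enough. With probability
tending to one, for every $\ell$ with $L\ge L_0$ there are a set $B$ and a function
$v\in\Hs_\ell^J$ with the following properties, for every $\sigma$. Here
$\mu=N^{-1}\sum_m\hat P_m(B)$, and $C$ is an absolute constant.
\begin{enumerate}
\setlength\itemsep{0pt}
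\item[(a)] $\lambda(B)\le C_\delta e^{-L}$, and $\lvert\phi_m^\top v\rvert\le\one_B+2\delta$ for all $m$.
\item[(b)] Both $\lVert v\rVert^2$ and $\sum_m\phi_m^\top v(u_m)$ are within $2\delta N$ of $N$.
\item[(c)] $\hat F\le N[tL+C_\delta+\frac12\sigma^2\{(1-t)^2+C\sqrt\delta\}]$ for all $t\in[0,1]$.
\item[(d)] $\log\det(I+\sigma^2H)\le N\{C_\delta\log(1+\sigma^2)+\sigma^2(1-\mu+\delta)\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $R\ge2$ with $c_0(R)\le\delta$ and $\eta\in(0,1)$ with $2-2c_0(\eta)\le\delta^2$. Let
$b(t)=\max\{c(t/2),\one_{\lvert t\rvert\le2R}\}$ and $b_{nm}=b((u_n-u_m)/\ell)$. Put
$r=(Ne^{L_0})^{-1/q}$. For large $N$ we have $\Delta\le r$, so $L\ge L_0$ means $\ell\le r$.
At $\ell=r$, by \eqref{eq:volume}, the $U$-statistic $\sum_{n\ne m}b_{nm}$ has mean at most
$C_\delta Ne^{-L_0}$ and variance $O(N^2r^q+N^3r^{2q})=O(N)$. It is non-decreasing in $\ell$. For
large $L_0$, with probability tending to one, we therefore have
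\begin{equation}
\sum_{n\ne m}b_{nm}\le\delta^2N\qquad\text{for all }\ell\le r .
\label{eq:pairs}
\end{equation}
On this event define
\[
\mathcal I=\Bigl\{n:\sum_{m\ne n}b_{nm}\le\delta\Bigr\},\qquad
B=\bigcup_{n\in\mathcal I}B(u_n,R\ell),\qquad v=\sum_{n\in\mathcal I}e_n .
\]
Then $\lvert\mathcal I\rvert\ge(1-\delta)N$, and the balls are disjoint.

(a) The first bound is the volume bound. For the second, let $u_n$ be the point nearest to $u$
with $n\in\mathcal I$. Every other $j\in\mathcal I$ has
$\lvert u-u_j\rvert\ge\lvert u_n-u_j\rvert/2$, so
$\sum_{j\in\mathcal I}c((u-u_j)/\ell)\le c((u-u_n)/\ell)+\delta\le\one_B(u)+2\delta$.

(b) This follows from $\lVert e_n\rVert=1$, $\lvert\langle e_n,e_m\rangle\rvert\le b_{nm}$ and
\eqref{eq:pairs}. In the same way $\lVert\sum_{n\notin\mathcal I}e_n\rVert^2\le2\delta N$.

(c) Cover the unit sphere of $\R^J$ to split $\mathcal I$ into at most $C_\delta$ groups, within each
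of which the features differ by at most $\delta$. Let $\beta_n$ be the density of $\lambda$
conditioned on $B(u_n,\eta\ell)$. For $n\in\mathcal I$ these densities have disjoint supports and
are bounded by $C_\delta Ne^L$. Set $\rho_m=1$ for $m\notin\mathcal I$, and
\[
\rho_m=(1-t)+\frac t{\lvert G\rvert}\sum_{n\in G}\beta_n\qquad\text{for $m$ in the group $G$.}
\]
By convexity $\Ent(\rho_m)\le t\log(C_\delta Ne^L/\lvert G\rvert)$. Since
$\lvert G\rvert\log(N/\lvert G\rvert)\le N$, we get $\sum_m\Ent(\rho_m)\le N(tL+C_\delta)$.

Let $\bar\phi_G$ be the mean feature of $G$, and put $d_n=e_n-\bar\phi_G\otimes\E_{\beta_n}\psi$
for $n\in G$. For some $z\in\R^J$ with $\lVert z\rVert\le N$,
\[
\sum_m(e_m-\E_{\rho_m}\Psi_m)=(1-t)v+t\sum_{n\in\mathcal I}d_n+\sum_{n\notin\mathcal I}e_n-z\otimes\int\psi\,d\lambda .
\]
We have $\lVert d_n\rVert\le2\delta$. For distinct $n,m\in\mathcal I$, the supports of $\beta_n$ and
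$\beta_m$ are at least $\lvert u_n-u_m\rvert/2$ apart, so $\lvert\langle d_n,d_m\rangle\rvert\le4b_{nm}$.
Hence $\lVert\sum d_n\rVert^2\le8\delta^2N$. By \eqref{eq:volume} the last term has squared norm at
most $C_cNe^{-L}$, which is below $\delta N$ for large $L_0$. The whole sum is thus within
$C\sqrt{\delta N}$ of $(1-t)v$, and \eqref{eq:dual} gives (c).

(d) Apply Lemma~\ref{lem:det} with the projection onto
$\R^J\otimes\operatorname{span}\{\psi(y)\}$, where $y$ ranges over an $\eta\ell$-net of $B$. Its
rank is at most $C_\delta N$, and $\lVert(I-P)\Psi_m\rVert^2\le\one_{B^c}+\delta^2$.
\end{proof}

Taking the inner product of the first equation in \eqref{eq:foc} with $v$, and using (a) and
(b), gives
\begin{equation}
1-\mu\le\frac{\langle\hat f,v\rangle}{N\sigma^2}+4\delta .
\label{eq:mass}
\end{equation}
This step uses only the values of $v$. It remains valid if $B$ and $v$ are constructed at a
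different length scale, provided that $v\in\Hs_\ell^J$. Testing on the set $B$ also gives
\begin{equation}
D(\vartheta)\ge\mu-\bar p\,\lambda(B).
\label{eq:tv}
\end{equation}

\paragraph{Proof of Theorem~\ref{thm:formula}.}
We take $\delta$ small in terms of $(\eps,A)$, and then $L_0$ large in terms of $(\delta,\eps,A)$.
Constants in $O(\cdot)$ depend only on $\eps$ and $A$. If $\sigma^2<\eps L$, then $\theta=0$. Part
(c) of Lemma~\ref{lem:isolated} with $t=0$ gives $0=F(0)\le\hat F\le\eps NL$, while
$0\le\log\det(I+\sigma^2H)\le N\sigma^2$. This proves the claim in that case.

Assume now that $\eps L\le\sigma^2\le AL$. Put $a=\min(L,\sigma^2)$, so that $a=(1-\theta)\sigma^2$
and $a\theta=L\theta$.

\emph{The mode.} By (a), each log-normaliser at $av$ is at most $2\delta L+C_\delta$. With (b)
this gives $F(av)\ge N(a-a^2/(2\sigma^2))-O(\delta NL)$. Since
$a-a^2/(2\sigma^2)=\theta L+a^2/(2\sigma^2)$, part (c) with $t=\theta$ is a matching upper bound.
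By \eqref{eq:foc},
\begin{equation}
\hat F=N\Bigl(\theta L+\frac{a^2}{2\sigma^2}\Bigr)+O(\delta^{1/2}NL),\qquad
\lVert\hat f-av\rVert=O(\delta^{1/4}\sqrt N L).
\label{eq:mode}
\end{equation}
Now \eqref{eq:mass} yields $\mu\ge\theta-O(\delta^{1/4})$, and \eqref{eq:tv} gives the bound on
$D$. Part (d) gives
\begin{equation}
\log\det(I+\sigma^2H)\le Na+O(\delta^{1/4}NL).
\label{eq:detupper}
\end{equation}

\emph{The rest of the mass is spread thinly.} By \eqref{eq:mode} and the identity in
\eqref{eq:dual}, $\sum_m\Ent(\hat p_m)=N\theta L+O(\delta^{1/4}NL)$. Let
$E_m=\{\hat p_m>e^{L/2}\}$, so that $\lambda(E_m)\le e^{-L/2}$. Apply \eqref{eq:gibbs} to
$\rho=\hat p_m$ and $\varphi=\frac L2(\one_B+\one_{B\cup E_m})$, for which
$\int e^\varphi d\lambda\le C_\delta$. Summing over $m$,
\[
\frac1N\sum_m\hat P_m(E_m)\le2\theta-\mu+O(\delta^{1/4})\le\theta+O(\delta^{1/4}).
\]

\emph{A lower bound on the determinant.} Define
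\[
S_m=\int_{E_m^c}\Psi_m\otimes\Psi_m\,d\hat P_m,\qquad
H_m=\hat P_m(E_m^c)\Cov_{\hat p_m}(\Psi_m\mid E_m^c),\qquad H'=\sum_mH_m .
\]
By the law of total covariance $H'\preceq H$. By Schur's test and \eqref{eq:volume}, the operator
$\int\psi\otimes\psi\,d\lambda$ has norm at most $C_ce^{-L}/N$, so
$\lVert S_m\rVert\le C_ce^{-L/2}/N$. Also $0\preceq H_m\preceq S_m$, and $S_m-H_m$ has rank at most
one. Hence $\tr H_m\ge\hat P_m(E_m^c)-\lVert S_m\rVert$, and
\[
\lVert H'\rVert\le C_ce^{-L/2},\qquad\tr H'\ge N\{1-\theta-O(\delta^{1/4})\}.
\]
Since $\log(1+x)\ge x/(1+x)$,
\[
\log\det(I+\sigma^2H)\ge\frac{\sigma^2\tr H'}{1+\sigma^2\lVert H'\rVert}\ge Na-O(\delta^{1/4}NL).
\]
Together with \eqref{eq:mode} and \eqref{eq:detupper}, this shows that up to $O(\delta^{1/4}L)$,
\[
\frac{\Lap}N=\theta L+\frac{a^2}{2\sigma^2}-\frac a2=\theta L-\frac{a\theta}2=\frac{\theta L}2 .
\]
This completes the proof. \qed

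\paragraph{Two facts about Mat\'ern spaces.}
With $\mathcal F$ the Fourier transform,
\begin{equation}
\ell^{-2\nu}\lVert f\rVert_{\Hs_\ell}^2=C_{\nu,q}\int(\ell^{-2}+\lvert\omega\rvert^2)^s\lvert\mathcal Ff(\omega)\rvert^2d\omega .
\label{eq:matern}
\end{equation}
So all the spaces $\Hs_\ell$ contain the same functions, and $\ell^{-\nu}\lVert f\rVert_{\Hs_\ell}$
is non-increasing in $\ell$. Second, $\Hs_1$ is the Sobolev space of order $s>q/2$. For
$\zeta\le T$, the ball of radius $T$ in $\Hs_1^J$ can be covered by
\begin{equation}
\exp\{C(T/\zeta)^{q/s}\}
\label{eq:entropy}
\end{equation}
balls of radius $\zeta$ in the supremum norm on $[0,1]^q$ \citep{birman1967}.

\begin{lemma}\label{lem:uniform}
Assume \textup{(S)} and let $\gamma=q/(q+s)<1$. There is $C$ such that, with probability tending
to one, for all $t\ge1$ and all $f$ with $\lVert f\rVert_{\Hs_1}\le tN^{s/q}$,
\[
\sum_n\log p_f(u_n\mid x_n)\le CNt^\gamma .
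\]
\end{lemma}
\begin{proof}
It is enough to treat $t=2^j$ with $j\ge0$. By \eqref{eq:entropy} the ball has a $t^\gamma$-net
with at most $\exp(C'Nt^\gamma)$ elements. Moving to the net changes the sum by at most
$2Nt^\gamma$. For fixed $f$ we have $\E\prod_np_f(u_n\mid x_n)\le\bar p^N$, so the sum exceeds
$N\log\bar p+(C'+1)Nt^\gamma$ with probability at most $\exp\{-(C'+1)Nt^\gamma\}$. A union bound
leaves $\sum_j\exp(-N2^{j\gamma})\to0$.
\end{proof}

\paragraph{Proof of Proposition~\ref{prop:honest}.}
Take $\delta\le\eps/16$ with $8C\sqrt\delta\le\eps^2/2$, where $C$ is the constant of
Lemma~\ref{lem:isolated}(c). Take $L_0\ge1$ as in that lemma, and so large that
$\bar p\lambda(B)\le\eps/4$. Put $r=(Ne^{L_0})^{-1/q}$, and let $B$ and $v$ be constructed at the
length scale $\min(\ell,r)$. Suppose that $D(\vartheta)\le1-\eps$. Then \eqref{eq:mass} and
\eqref{eq:tv} give $\eps/2\le\lVert\hat f\rVert\lVert v\rVert/(N\sigma^2)$. By \eqref{eq:dual},
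$\lVert\hat f\rVert^2\le2\sigma^2\hat F$. Therefore
\begin{equation}
\eps^2N^2\sigma^2\le8\hat F\lVert v\rVert^2 .
\label{eq:key}
\end{equation}

\emph{Short length scales, $\ell\le r$.} Here $\lVert v\rVert^2\le2N$. Lemma~\ref{lem:isolated}(c)
with $t=1$ turns \eqref{eq:key} into $\eps^2\sigma^2\le16(L+C_\delta)+\eps^2\sigma^2/2$. So
$\sigma^2\le AL$ for a constant $A$, and by (c) again $\hat F\le C'NL$. Apply
Theorem~\ref{thm:formula} with this $A$ and accuracy $\eps/8$, and call its threshold $L_1$. For
$L\ge L_1$ it gives $\theta\le1-7\eps/8$ and then $\Lap\le\frac12(1-\eps/2)NL$. For $L<L_1$ we
have $\Lap\le\hat F\le C'L_1N$.

\emph{Long length scales, $\ell>r$.} By \eqref{eq:matern}, $\lVert v\rVert^2\le2N(\ell/r)^{2\nu}$,
so \eqref{eq:key} gives $\sigma^2\ell^{-2\nu}\le16\eps^{-2}r^{-2\nu}\hat F/N$. Using
\eqref{eq:matern} once more, with $\ell\le1$,
\[
\lVert\hat f\rVert_{\Hs_1}^2\le\ell^{-2\nu}\lVert\hat f\rVert^2\le2\sigma^2\ell^{-2\nu}\hat F
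\le C'(\hat F/N)^2N^{2s/q}.
\]
Since $\hat F\le\sum_n\log\hat p_n(u_n)$, Lemma~\ref{lem:uniform} gives
$\hat F/N\le C''(1+\hat F/N)^\gamma$. As $\gamma<1$, the ratio $\hat F/N$ is bounded by a
constant. The claim follows from $\Lap\le\hat F$. \qed

\paragraph{Proof of Theorem~\ref{thm:collapse}.}
Let $A=16/\eps$, and let $C$ be the constant of Proposition~\ref{prop:honest}. By
Theorem~\ref{thm:formula} with accuracy $\eps/32$, there is $L_2\ge8(C+2)/\eps$ such that
\begin{equation}
\Lap\ge\tfrac12(1-\eps/8)NL\qquad\text{whenever }L\ge L_2\text{ and }AL\le\sigma^2\le2AL .
\label{eq:rival}
\end{equation}

(i) Apply \eqref{eq:rival} at $\ell=\ell_N\vee\Delta$. Since $L\le L_N$ on $\Theta_N$, this value
exceeds the bound of Proposition~\ref{prop:honest} by at least $3\eps NL_N/16-CN$. That is at
least $\eps NL_N/8$ for large $N$.

(ii) Assume that $Z=\int e^{\Lap}d\Pi$ is finite, and let $\mathcal G=\{D\le1-\eps\}$. By
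\eqref{eq:rival} and (H), for large $N$ and every $\ell$ with $L\ge L_2$,
\begin{equation}
\int e^{\Lap(\sigma,\ell)}\Pi(d\sigma)\ge\exp\{\tfrac12(1-\eps/4)NL\}.
\label{eq:slice}
\end{equation}
By Proposition~\ref{prop:honest}, $\mathcal G$ contributes a fraction at most
$\exp(CN-\eps NL/8)\le e^{-2N}$ of this integral. Hence
$\tilde\Pi(\mathcal G\cap\{L\ge L_2\})\le e^{-2N}$.

The set $\mathcal G\cap\{L<L_2\}$ contributes at most $\exp\{N(L_2/2+C)\}$ to $Z$. Put
$L_3=2L_2+4C+12$. For large $N$ we have $N\Delta^q\le e^{-L_3}$, and (H) gives
$\Pi(L\ge L_3)=\Pi(\ell^{-q}\ge Ne^{L_3})\ge e^{-N}$. By \eqref{eq:slice},
$Z\ge\exp\{N(L_3/4-1)\}=\exp\{N(L_2/2+C+2)\}$. In total
$\tilde\Pi(\mathcal G)\le2e^{-2N}\le e^{-N}$.

Finally, write a draw from the Gaussian approximation as $\hat f+W$, and let $p_\pm$ be the
densities of $\hat f\pm W$ at $x_n$. Then $\hat p_n\propto\sqrt{p_+p_-}$, and
$\int\sqrt{p_+p_-}\,d\lambda\le1$, so $\hat p_n\ge\min(p_+,p_-)$. The total variation distance is
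$\int(p_0-p)_+\,d\lambda$, so $d(\hat f)\le d(\hat f+W)+d(\hat f-W)$. The two terms on the right
have the same law. When $D>1-\eps$, each of them therefore exceeds $(1-\eps)/2$ with probability
at least $1/2$. \qed

\paragraph{Proof of Proposition~\ref{prop:coarse}.}
Let $p_0$ be the density of a rounded response and $p_N$ the empirical density on the grid. At
$\vartheta=(1,1)$, Lemma~\ref{lem:det} with the span of all $M$ vectors $\psi(u)$ bounds the
log-determinant by $M\log(1+2N/M)=o(N)$. For each $\delta>0$ there is a fixed $f\in\Hs_1$ that is
within $\delta$ of $\log p_0$ on all sufficiently fine grids. Hence
\[
\sum_n\log\hat p(u_n)\ge\Lap(\hat\vartheta)\ge\Lap(1,1)-o(N)\ge\sum_n\log p_0(u_n)-2\delta N-o(N),
\]
where $\hat p$ is the fit at $\hat\vartheta$. This says that
$\KL(p_N\Vert\hat p)\le\KL(p_N\Vert p_0)+2\delta+o(1)$. The $\chi^2$ bound gives
$\E\KL(p_N\Vert p_0)\le M/N\to0$, and Pinsker's inequality finishes the proof. \qed

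\section{THE EXACT POSTERIOR}
\label{app:exact}

We prove Theorem~\ref{thm:exact}. Under (H) the prior mass of rough fields is too large to
discard directly. Following an idea of \citet{barron1988}, we first test on a finite partition.
We then show that a rough field passes this test with exponentially small prior probability,
uniformly in $\vartheta$.

Put $h=N^{-1/(2\beta+q)}$ and $\eps_N=h^\beta$, so that $N\eps_N^2=h^{-q}$. Let $\Pi_\vartheta$ be
the prior of $f$ given $\vartheta$, and let $W$ have the law $\Pi_{(1,1)}$. If
$\sigma\ell^{-\nu}\le\tau$, the spectral density of $f$ is at most that of $\tau W$. By Anderson's
inequality,
\begin{equation}
\Pi_\vartheta(\mathcal S)\ge\Pr(\tau W\in\mathcal S)\qquad\text{for every symmetric convex set }\mathcal S .
\label{eq:anderson}
\end{equation}
We also use the bound $-\log\Pr(\lVert W\rVert_\infty\le t)\le Ct^{-q/\nu}$ for small $t$
\citep[Lemma~3]{vaart2011}.

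\paragraph{Prior mass.}
This step is standard; compare \citet{fang2023}. Let $\sigma^2\in[1,2]$ and
$\ell^{-q}\in[t,2t]$, where $t$ is a large constant times $h^{-q(1-\beta/\nu)}$. By (H) these
hyperparameters have probability at least $\exp(-Ch^{-q})$. Extend $f_0$ to a compactly
supported $C^\beta$ function, and let $f_h$ be its smooth Fourier truncation at frequency $1/h$.
Then $\lVert f_h-f_0\rVert_\infty\le Ch^\beta$, and by \eqref{eq:matern}
\[
\lVert f_h\rVert_{\Hs_\ell}^2\le C(\ell^{-q}+\ell^{2\nu}h^{2\beta-2s})\le Ch^{-q}.
\]
By \eqref{eq:anderson} with $\tau\asymp h^{\beta-\nu}$, we have
$\Pi_\vartheta(\lVert f\rVert_\infty\le h^\beta)\ge\exp(-Ch^{-q})$. The Cameron--Martin formula now
shows that $\{\lVert f-f_0\rVert_\infty\le C\eps_N\}$ has prior mass at least $\exp(-CN\eps_N^2)$.

For nearby fields, the squared Hellinger distance and the first two moments of the
log-likelihood ratio are $O(\lVert f-f'\rVert_\infty^2)$ \citep[Lemma~3.1]{vaart2008}. The evidence
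bound and the tests of \citet[Lemma~8.1 and Theorem~7.1]{ghosal2000} then have two consequences.
\begin{enumerate}
\item[(P1)] There is $C_1$ such that sets of prior mass at most $\exp(-C_1N\eps_N^2)$ have
posterior mass tending to zero in probability.
\item[(P2)] Consider a deterministic statistic of one observation, and a set of fields. Suppose
that the laws of the statistic under these fields have local Hellinger entropy $O(N\eps_N^2)$ at
all scales above a multiple of $\eps_N$. Then, for large $C$, the fields in the set whose law is
further than $C\eps_N$ from the true law have posterior mass tending to zero in probability.
\end{enumerate}

\paragraph{A test on blocks.}
Let $g=\phi(x_0)^\top f$ and $g_0=\phi(x_0)^\top f_0$. Under $\Pi_\vartheta$, $g$ is a scalar
Mat\'ern field with parameters $(\sigma,\ell)$. Choose two disjoint closed cubes and $b>0$ such
that every value of $g_0$ on the first exceeds every value on the second by at least $b$. Let
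$k=\lceil10C_1N\eps_N^2\rceil$. Place cubes $Q_1,\dots,Q_k$ in the first and
$Q_{k+1},\dots,Q_{2k}$ in the second, all of side $r\asymp k^{-1/q}$, with centres at least $2r$
apart in the maximum norm. On a grid we take them to be unions of cells, which is possible
because $\Delta/r\to0$. Define
\[
T_j(g)=\log\int_{Q_j}e^gd\lambda-\log\int_{Q_{k+j}}e^gd\lambda,\qquad j\le k,
\]
so that $T_j(g_0)\ge b$.

Apply (P2) to all fields and to the statistic that equals $j$ if $x=x_0$ and $u\in Q_j$, and
zero otherwise. Its laws have local entropy $O(k)$, because taking square roots embeds them
isometrically in $\R^{2k+1}$. Each non-zero value has true probability of order $1/k$. So, with
posterior probability tending to one,
\[
\frac1k\sum_{j\le2k}\Bigl(\sqrt{P_f(Q_j\mid x_0)/P_{f_0}(Q_j\mid x_0)}-1\Bigr)^2\le C\eps_N^2 .
\]
By Markov's inequality the posterior concentrates on
\[
\mathcal E=\{f:\lvert T_j(g)-T_j(g_0)\rvert\le\zeta\text{ for at least }0.9k\text{ indices }j\},
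\]
where $\zeta$ is a large constant times $\eps_N$. We now distinguish three cases, in terms of
$R=r/\ell$ and $\varsigma=\sigma\min(R^\nu,R^{-q/2})$.

\paragraph{Large fluctuations: $\varsigma\ge C_2\zeta$.}
Let $\chi_1,\dots,\chi_k$ be translates of a fixed smooth bump dilated by $r$, with disjoint
supports, such that $\chi_j$ is one on $Q_j$ and zero on the other blocks. By \eqref{eq:matern}
and interpolation between Sobolev norms of integer order,
\[
\sigma^{-2}\Bigl\lVert\sum_jz_j\chi_j\Bigr\rVert_{\Hs_\ell}^2\le C\sigma^{-2}(R^q+R^{-2\nu})\lvert z\rvert^2\le C_3^2\lvert z\rvert^2/\varsigma^2 .
\]
So $z\mapsto(\varsigma/C_3)\sum_jz_j\chi_j$ is a contraction into the Cameron--Martin space of $g$.
Hence $g$ has the law of $g'+(\varsigma/C_3)\sum_jZ_j\chi_j$, where the $Z_j$ are independent
standard normals and $g'$ is an independent Gaussian field. Given $g'$, the $T_j(g)$ are
independent normals with standard deviation $\varsigma/C_3$. For large $C_2$, each is within
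$\zeta$ of $T_j(g_0)$ with probability at most $1/2$. Hoeffding's inequality gives
$\Pi_\vartheta(\mathcal E)\le e^{-0.32k}$.

\paragraph{Short length scales: $\varsigma<C_2\zeta$ and $R\ge R_0$.}
Here $R_0\ge1$ is a large constant, and $\sigma\le R^{q/2}$ for large $N$. Write
$g(u)=\sigma(G*\xi)(u/\ell)$, where $\xi$ is white noise and
$\mathcal FG\propto(1+\lvert\omega\rvert^2)^{-s/2}$. The Bessel kernel $G$ is smooth away from zero,
and its derivatives decay like $e^{-\lvert t\rvert}$ up to powers of $\lvert t\rvert$. A smooth
cut-off gives $G=G_1+G_2$, where $G_1$ is supported in $B(0,R/2)$, and $G_2$ and its derivatives
up to order $q$ have $L^1$ and $L^2$ norms at most $Ce^{-R/8}$. Split $g=g_1+g_2$ accordingly.

The restrictions of $g_1$ to the $2k$ blocks are independent and, up to translation,
identically distributed. So the $T_j(g_1)$ are independent and symmetric, and the probability
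that at least $0.8k$ of them are positive is at most $e^{-0.18k}$.

Let $Y^2=\sum_{j\le2k}\sup_{Q_j}g_2^2$. Apply the Sobolev inequality on the disjoint cubes
$Q_j/\ell$, which have side $R\ge1$. It gives $\E Y^2\le C\sigma^2kR^qe^{-R/4}$, and with Young's
inequality it shows that $Y$ is a $C\sigma e^{-R/8}$-Lipschitz function of $\xi$. For large $R_0$,
Gaussian concentration gives $\Pr(Y^2\ge kb^2/80)\le e^{-k}$.

On $\mathcal E$, for large $N$, at least $0.9k$ indices have $T_j(g)\ge b/2$. If fewer than $0.8k$
of the $T_j(g_1)$ are positive, then
$\sup_{Q_j}\lvert g_2\rvert+\sup_{Q_{k+j}}\lvert g_2\rvert\ge b/2$ for at least $0.1k$ indices.
This forces $Y^2\ge kb^2/80$. Thus $\Pi_\vartheta(\mathcal E)\le2e^{-0.18k}$.

\paragraph{The remaining hyperparameters: $\varsigma<C_2\zeta$ and $R<R_0$.}
Now $\sigma\ell^{-\nu}\le\tau$, where $\tau=C_2R_0^s\zeta r^{-\nu}$. The small-ball bound gives
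$-\log\Pr(\lVert\tau W\rVert_\infty\le\zeta)\le Cr^{-q}\le Ck$. By Borell's isoperimetric inequality
and \eqref{eq:anderson}, for large $C_4$ the set
\[
\mathcal S=\{f_1+f_2:\lVert f_1\rVert_{\Hs_1}\le C_4\tau\sqrt k,\ \lVert f_2\rVert_\infty\le\zeta\}
\]
satisfies $\Pi_\vartheta(\mathcal S^c)\le e^{-k}$.

\paragraph{Conclusion.}
The sets $\mathcal E$ and $\mathcal S$ do not depend on $\vartheta$, and in all three cases
$\Pi_\vartheta(\mathcal E\setminus\mathcal S)\le2e^{-0.18k}$. By (P1), the posterior concentrates on
$\mathcal S$. By \eqref{eq:entropy}, the logarithm of the $2\zeta$-covering number of $\mathcal S$ in
the supremum norm is at most $C(r^{-\nu}\sqrt k)^{q/s}\le Ck$. Applying (P2) to $\mathcal S$ and the
full observation proves Theorem~\ref{thm:exact}. \qed

\end{document}
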